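\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tl}{\tau_{\rm loc}}
\newcommand{\tg}{\tau_{\rm glob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]

\begin{document}
\title{The Sharp Gap between Local and Global Error Bound Constants of Merit Functions in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the merit function $\theta(x)=\sup_{a\in A}(-\Delta_C(F(x)-F(a)))$ of a vector optimization problem with a closed convex feasible set $A$ and a linear objective $F$ of norm one, taking values in a space of dimension $m\ge2$. Suppose that the optimal local error bound constant of $\theta$ is at most $\kappa$ at every weakly efficient solution. We determine how large the global constant can be. For all $m\ge2$ and all $\kappa$ above an absolute threshold, we construct a Pareto problem on a polytope in $\R^{m+1}$ whose global constant is at least $\exp((c_1\kappa)^{m/2})$. Conversely, if $F(A)+C$ is closed and a solution exists, the global constant is at most $\exp((c_2\kappa)^{m/2})$, in every Banach decision space and for every ordering cone with nonempty interior. Both $c_1$ and $c_2$ are absolute. Thus the gap, which is absent for one objective, is exponential for two objectives and grows doubly exponentially with their number.
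\end{abstract}

\section{Introduction}

An error bound estimates the distance to a solution set by a multiple of a residual. The subject goes back to Hoffman \cite{Hoffman}. In applications such as stopping rules, the size of the multiple matters as much as its existence. For the vector problem $\operatorname{Min}_C\{F(x):x\in A\}$ with $F$ linear and $A$ convex, Liu, Ng and Yang \cite{LNY} proposed the residual
\[
\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x)-F(a))\bigr),
\]
where $\Delta_C$ is the oriented distance to the ordering cone. Its zeros in $A$ form the set $E_w$ of weakly efficient solutions, and the error bound reads $d(x,E_w)\le\tau\theta(x)$.

Han \cite{Han1} recently showed that $\theta$ is concave and compared thirteen conditions related to this error bound. Three of them, conditions (xi)--(xiii) of \cite[Theorem 4.1]{Han1}, concern only points near $E_w$ or points with small residual. They are shown to imply the global error bound when $A$ is compact or, for (xii), bounded. Likewise, local error bounds at all solutions imply a global one for compact $A$ \cite[Theorem 4.2]{Han1}. These arguments were extended to general functions in \cite{Han2}. From a constant $\kappa$ valid where $\theta\le t_0$, they produce the global constant
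\begin{equation}\label{eq:old}
\max\{\kappa,\ \diam(A)/t_0\},
\end{equation}
which is not bounded in terms of $\kappa$.

For convex residuals nothing is lost at all: the best global constant is the supremum of the best local ones. See Camacho, C\'anovas and Parra \cite{CCP} for a general form of this principle in reflexive spaces. It covers $\theta$ when there is one objective. With several objectives, $\theta$ is concave and $E_w$ is usually nonconvex. It is then natural to ask how far \eqref{eq:old} can be improved. We are not aware of an earlier upper or lower bound for the worst global constant in terms of the local ones. This paper gives both. Throughout the following summary, $\|F\|=1$, $E_w\ne\emptyset$, and $m\ge2$ is the dimension of the objective space.

First, we construct problems with a very large gap (Theorem \ref{thm:lower}). For all $m\ge2$ and all $\kappa\ge\kappa_0$, where $\kappa_0$ is absolute, there is a linear program with $m$ objectives on a polytope in $\R^{m+1}$, with the maximum norms, such that
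\[
d(x,E_w)\le\kappa\,\theta(x)\qquad\text{for all feasible $x$ with }\theta(x)\le\tfrac12,
\]
while some feasible point with $\theta(x)=1$ has distance at least $\exp((c_1\kappa)^{m/2})$ from $E_w$.

Second, we prove that this is the worst case (Theorem \ref{thm:upper}). If $F(A)+C$ is closed and all local constants are at most $\kappa\ge1$, then the global constant is at most $\exp((c_2\kappa)^{m/2})$. This bound does not involve the feasible set, the decision space, the cone, or the neighborhoods on which the local bounds hold. The worst global constant $\Gamma_m(\kappa)$ in this class therefore satisfies
\[
(c_1\kappa)^{m/2}\le\log\Gamma_m(\kappa)\le(c_2\kappa)^{m/2}\qquad(m\ge2,\ \kappa\ge\kappa_0),
\]
with absolute constants $c_1,c_2>0$.

Third, we draw the consequences for the implications in \cite{Han1}. For finite-dimensional objective spaces, boundedness can be dropped and compactness can be replaced by closedness of $F(A)+C$ (Corollary \ref{cor:han}). For the objective space $\ell_\infty$, neither change is possible (Counterexample \ref{ex:inf}).

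Section 2 fixes notation and lists the results we quote. Section 3 contains the construction and Section 4 the upper bound. Section 5 gives the consequences, and Section 6 concludes.

\section{Preliminaries}

\subsection{Basic notation}

A \emph{problem} consists of real Banach spaces $X,Y$, a nonempty closed convex set $A\subseteq X$, a closed convex cone $C\subsetneq Y$, and a continuous linear map $F:X\to Y$ with $F(X)\cap\intr C\neq\emptyset$. We always assume that the closed set
\[
E_w=\{x\in A:F(x)\notin F(A)+\intr C\}
\]
is nonempty. The oriented distance is $\Delta_C(y)=d(y,C)-d(y,Y\setminus C)$.

We write $B_Y$ for the closed unit ball of $Y$ and $|\cdot|$ for a Euclidean norm. In $\R^m$, the all-ones vector is $\one$, the $l$th unit vector is $\one_l$, and $\Sigma_m=\{v\ge0:\ip v\one=1\}$. The volume $\omega_k$ of the Euclidean unit ball of $\R^k$ satisfies $\omega_k\le(18/k)^{k/2}$ and $\omega_k\le2\omega_{k-1}$. A set is \emph{$r$-separated} if its distinct points have distance at least $r$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

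\subsection{The merit function and its constants}

Let $K\subseteq B_{Y^*}$ be the weak$^*$-closed convex hull of the unit vectors of the dual cone $C^+$. For $v\in Y^*$ put
\[
g_v(x)=\ip v{F(x)}-\inf_{a\in A}\ip v{F(a)}.
\]
The function $g_v$ is either identically $+\infty$, or affine with infimum $0$ on $A$.

\begin{lemma}[{\cite[Theorem 3]{LNY}, \cite[Theorems 3.1 and 3.3]{Han1}}]\label{lem:basic}
The function $\theta$ is $\|F\|$-Lipschitz and nonnegative on $A$, and its zero set in $A$ is $E_w$. Moreover, $\theta(x)=\min_{v\in K}g_v(x)$.
\end{lemma}

For $b\in E_w$, let $\tau^*(b)$ be the infimum of all $\tau>0$ such that $d(x,E_w)\le\tau\theta(x)$ for all $x\in A$ in some neighborhood of $b$. Define
\[
\tl=\sup_{b\in E_w}\tau^*(b),\qquad
\tg=\inf\{\tau>0:d(x,E_w)\le\tau\theta(x)\ \ \forall x\in A\}.
\]
The products $\|F\|\tl$ and $\|F\|\tg$ do not change when $F$ is multiplied by a positive number. Following \cite{Han1}, we also write
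\[
\varphi(x)=\inf\{\theta'(x;\xi):\xi\in T_A(x),\ \|\xi\|=1\},
\]
where $T_A(x)$ is the tangent cone.

\subsection{Three classical results}

\begin{lemma}[Ekeland \cite{Ekeland}]\label{lem:ek}
Let $f$ be continuous and bounded below on a complete metric space. For every point $b_0$ and every $\eta>0$ there is a point $b$ with $f(b)\le f(b_0)$ and $f(b')\ge f(b)-\eta\,d(b,b')$ for all $b'$.
\end{lemma}

\begin{lemma}[{Milman \cite{Milman}; see \cite[Chapter 7]{Pisier}}]\label{lem:mil}
Every $m$-dimensional normed space $Y$ has a Euclidean norm, with unit ball $\mathcal E$, such that $B_Y$ is covered by at most $c_3^m$ translates of $\mathcal E$ and $B_{Y^*}$ by at most $c_3^m$ translates of the polar $\mathcal E^\circ$.
\end{lemma}

\begin{lemma}[Sekanina \cite{Sekanina}]\label{lem:sek}
The vertices of a finite connected graph can be listed without repetition so that consecutive vertices have graph distance at most $3$.
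\end{lemma}

\section{Polytopes with a large global constant}

In this section $X=\R^m\times\R$ and $Y=\R^m$ carry the maximum norms, $C=\R^m_+$, and $F(y,z)=y$. Then $\|F\|=1$ and $-\Delta_C(y)=\min_l y_l$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1>0$ and $\kappa_0\ge1$ such that, for all $m\ge2$ and $\kappa\ge\kappa_0$, some polytope $A\subset\R^{m+1}$ has the following properties:
\begin{enumerate}
\item[(i)] if $x\in A$ and $0<\theta(x)\le\frac12$, then $d(x,E_w)\le\kappa\theta(x)$ and $\varphi(x)\le-1/\kappa$;
\item[(ii)] $0\in A$, $\theta(0)=1$, and $d(0,E_w)\ge\exp((c_1\kappa)^{m/2})$.
\end{enumerate}
In particular, $\tl\le\kappa$ and $\tg\ge\exp((c_1\kappa)^{m/2})$.
\end{theorem}

We first build the polytope from a system of vectors with a prescribed sign pattern. We then obtain such systems from nearest-neighbor tours, and finally construct long tours.

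\subsection{From linked systems to polytopes}

\begin{definition}
Let $N\ge2$ and $L\ge3$. A \emph{linked system} of length $N$ and size $L$ consists of $u_1,\dots,u_{N-1},v_1,\dots,v_N\in\Sigma_m$ and $e_1,\dots,e_N\in\R^m$ such that
\begin{enumerate}
\item[(L1)] $v_j=\frac89u_j+\frac19v_{j+1}$ and $\|u_j\|_\infty\le\frac34$ for $j<N$;
\item[(L2)] $\|e_j\|_\infty\le L$ and $\ip{v_j}{e_j}\ge1$ for all $j$;
\item[(L3)] $\ip{u_i}{e_j}\le0$ whenever $i\le j$ and $i<N$.
\end{enumerate}
\end{definition}

In the next proposition, $\theta$ is a minimum of affine functions $h_j$ whose values at the origin grow geometrically for $j\le N$. The variable $z$, which the objectives ignore, is forced to be large on each face $\{h_j=0\}$ with $j<N$. This keeps $E_w$ far from the origin. Near the $j$th face, however, the direction $-e_j$ leads to $E_w$ with no change in $z$.

\begin{proposition}\label{prop:poly}
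Given a linked system of length $N$ and size $L$, there is a polytope $A\ni0$ that satisfies Theorem \ref{thm:lower}(i) with $\kappa=4L$, and for which $\theta(0)=1$ and $d(0,E_w)\ge3^{N-1}$.
\end{proposition}

\begin{proof}
Put $R_j=3^{j-1}$ for $j\le N$, and $R=R_N$. For $1\le l\le m$ append
\[
v_{N+l}=\one_l,\qquad e_{N+l}=4\,\one_l-3\,\one,\qquad R_{N+l}=R.
\]
Since $\|u_i\|_\infty\le\frac34$, conditions (L2) and (L3) hold for all $j\le N+m$. Set $h_j(y)=\ip{v_j}y+R_j$ for $j\le N+m$, and $M_i=(6R)^{N-i}$ for $i\le N$. Define
\begin{align*}
Q&=\{y:h_j(y)\ge0\ \ \forall j\le N+m\},\\
P&=\{(y,z):y\in Q,\ z\ge0,\ z\ge-M_i\ip{u_i}y\ \ \forall i<N\},\\
A&=\{(y,z)\in P:y\le2LR\,\one,\ z\le RM_1\}.
\end{align*}
Every $y\in Q$ satisfies $y\ge-R\,\one$, so
\begin{equation}\label{eq:auto}
-M_i\ip{u_i}y\le RM_i\qquad(y\in Q,\ i<N).
\end{equation}
Thus $A$ is a polytope containing $0$, and $F(A)=\{y\in Q:y\le2LR\,\one\}$.

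\emph{Step 1: the merit function.} Let $(y,z)\in A$ and $t\ge0$. Since $Q+C=Q$, a point $y'\in F(A)$ with $y'\le y-t\one$ exists exactly when $y-t\one\in Q$. As $v_j\in\Sigma_m$, this gives
\begin{equation}\label{eq:theta}
\theta(y,z)=\min_jh_j(y)\qquad\text{on }A.
\end{equation}
In particular $\theta(0)=1$.

\emph{Step 2: the origin is far from $E_w$.} Let $(y,z)\in P$, $j<N$ and $h_j(y)\le\frac12$. By (L1),
\[
\tfrac89\ip{u_j}y=\ip{v_j}y-\tfrac19\ip{v_{j+1}}y\le\tfrac12-R_j+\tfrac13R_j\le-\tfrac16 .
\]
Therefore
\begin{equation}\label{eq:z}
z\ge M_j/6=RM_{j+1}\ge R.
\end{equation}
A point $(y,z)\in E_w$ has $h_j(y)=0$ for some $j$. If $j<N$, then $z\ge R$ by \eqref{eq:z}. If $j\ge N$, then $\ip{v_j}y=-R$, so $\|y\|_\infty\ge R$. Hence $d(0,E_w)\ge R$.

\emph{Step 3: points with small residual.} Let $x=(y,z)\in A$ with $0<\theta(x)=h_j(y)\le\frac12$. Put $\mu=1/(2R)$ and
\[
y(t)=(1-t\mu)y-te_j,\qquad0\le t\le2\theta(x)\le1.
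\]
This path has speed $\|\mu y+e_j\|_\infty\le2L$. Since $\ip{v_j}y\ge-R$, condition (L2) gives
\begin{equation}\label{eq:descent}
h_j(y(t))\le h_j(y)+t\mu R-t=\theta(x)-t/2.
\end{equation}
So there is a first time $\bar t\in(0,2\theta(x)]$ at which $\min_ih_i(y(t))=0$.

We claim that $(y(t),z)\in A$ for $0\le t\le\bar t$. We have $y(t)\in Q$, and each coordinate of $y(t)$ is at most $(1-t\mu)2LR+tL=2LR$. Let $i<N$. If $i\le j$, then (L3) gives
\[
-M_i\ip{u_i}{y(t)}\le(1-t\mu)z\le z.
\]
If $i>j$, then \eqref{eq:auto} and \eqref{eq:z} give
\[
-M_i\ip{u_i}{y(t)}\le RM_i\le RM_{j+1}\le z.
\]
This proves the claim. By \eqref{eq:theta}, $(y(\bar t),z)\in E_w$, so $d(x,E_w)\le2L\bar t\le4L\theta(x)$. The velocity of the path is a feasible direction, so \eqref{eq:descent} also yields $\varphi(x)\le-1/(4L)$.
\end{proof}

\subsection{From tours to linked systems}

Let $k=m-2$, with $\R^0=\{0\}$.

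\begin{definition}
Let $\sigma\ge1$. A \emph{tour of size $\sigma$} is a finite sequence $(w_j,s_j)\in\R^k\times[0,\sigma]$ with the following properties. The $w_j$ lie in an axis-parallel box whose squared Euclidean diagonal is at most $\sigma$. The $s_j$ are nondecreasing. Finally, the quantity
\[
\delta(j,i)=|w_j-w_i|^2+s_i-s_j
\]
satisfies $\delta(j,i)\ge\delta(j,j+1)\ge1$ for all $i>j$.
\end{definition}

\begin{lemma}\label{lem:link}
A tour of size $\sigma$ with $N+1\ge3$ points gives a linked system in $\R^m$ of length $N$ and size $154\sigma$.
\end{lemma}

\begin{proof}
After a translation, the box is $\prod_{l\le k}[0,a_l]$ with $a_l>0$ and $\sum a_l^2\le\sigma$. Put $r_j=\delta(j,j+1)^{1/2}$ for $j\le N$. For $j\ge N+1$ put $(w_j,s_j)=(w_{N+1},s_{N+1})$ and $r_j=1$. Then $r_j\ge\max\{1,|w_{j+1}-w_j|\}$ for all $j$. Let
\[
\alpha_j=r_j^2-|w_j|^2+s_j\in[-\sigma,3\sigma],\qquad\beta_j=|w_j|^2+s_j\in[0,2\sigma].
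\]
Define $u_j\in\R^m$ by
\[
u_{j,l}=\frac{a_lw_{j,l}}{4\sigma}\quad(l\le k),\qquad
u_{j,k+1}=\frac14+\frac{\alpha_j+\sigma}{16\sigma},\qquad
u_{j,k+2}=1-\sum_{l\le k+1}u_{j,l}.
\]
The first $k$ entries are nonnegative with sum at most $\frac14$, and the next lies in $[\frac14,\frac12]$. Hence $u_j\in\Sigma_m$ and $\|u_j\|_\infty\le\frac34$. Define also
\[
p_i=\Bigl(\frac{8\sigma w_{i,1}}{a_1},\dots,\frac{8\sigma w_{i,k}}{a_k},16\sigma,0\Bigr)-(5\sigma+\beta_i)\one .
\]
Then $\|p_i\|_\infty\le11\sigma$, and for all $i,j$,
\begin{equation}\label{eq:kernel}
\ip{u_j}{p_i}=\alpha_j+2\ip{w_j}{w_i}-\beta_i=r_j^2-\delta(j,i).
\end{equation}
For $j\le N$ set
\[
v_j=\frac89\sum_{t\ge0}9^{-t}u_{j+t}\in\Sigma_m,\qquad e_j=14\,p_{j+1}.
\]
Condition (L1) holds and $\|e_j\|_\infty\le154\sigma$. By \eqref{eq:kernel} and the definition of a tour, (L3) holds and $\ip{u_j}{p_{j+1}}=0$.

It remains to bound $\ip{v_j}{e_j}$. For $t\ge1$ we have $s_{j+1}\le s_{j+t}$. The triangle and Cauchy--Schwarz inequalities, with $\sum_{q<t}3^{q-t}\le\frac12$, give
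\[
\delta(j+t,j+1)\le\Bigl(\sum_{q=1}^{t-1}r_{j+q}\Bigr)^2\le\frac12\sum_{q=1}^{t-1}3^{t-q}r_{j+q}^2 .
\]
Multiplying by $9^{-t}$ and summing, we obtain
\[
\sum_{t\ge1}9^{-t}\delta(j+t,j+1)\le\frac14\sum_{q\ge1}9^{-q}r_{j+q}^2 .
\]
By \eqref{eq:kernel},
\[
\ip{v_j}{e_j}\ge14\cdot\frac89\cdot\frac34\sum_{q\ge1}9^{-q}r_{j+q}^2\ge\frac{28}{27}.
\]
This proves (L2).
\end{proof}

\subsection{Long tours}

For fixed $m$, it suffices to traverse an integer grid once for each integer value of $s$. This loses a factor of order $m^{m/2}$, because the integer grid is a poor packing in high dimension. The next lemma avoids that loss.

\begin{lemma}\label{lem:tour}
For all $m\ge2$ and $\sigma\ge1$ there is a tour of size $\sigma$ with at least $(c_0\sigma)^{m/2}$ points.
\end{lemma}

\begin{proof}
Call a sequence of distinct points a \emph{necklace} if it is $1$-separated and consecutive points have distance exactly $1$. Suppose that a box of squared diagonal at most $\sigma$ contains a necklace with $n_0$ points. Traverse it forwards at $s=0$, backwards at $s=1$, and so on up to $s=\lfloor\sigma\rfloor$. Then $\delta(j,j+1)=1$ and $\delta(j,i)\ge1$ for $i>j$. We obtain a tour with at least $\sigma n_0$ points.

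\emph{Case 1: $k\le2$.} The integer points of $[0,\sqrt{\sigma/2}]^k$, listed row by row in alternating directions, form a necklace with at least $(\sigma/2)^{k/2}$ points.

\emph{Case 2: $k\ge3$ and $\sigma<841^k$.} By comparing volumes, a maximal $1$-separated subset of $[0,\sqrt{\sigma/k}]^k$ has at least $(\sigma/18)^{k/2}$ points. Start at any of them, always move to a nearest unvisited point, and keep $s=0$. This is a tour, and
\[
(\sigma/18)^{k/2}\ge\frac{\sigma^{m/2}}{(18\cdot841^2)^{k/2}}.
\]

\emph{Case 3: $k\ge3$ and $\sigma\ge841^k$.} Put $n=\sqrt{\sigma/5}\ge6\cdot29^{k-1}$. Take a maximal $5$-separated subset of $[0,n/\sqrt k]^{k-1}$. By comparing volumes, it has $\nu\ge(n/30)^{k-1}\ge4$ points. The open balls of radius $5$ around them cover the cube, so the graph joining points at distance at most $10$ is connected. By Lemma \ref{lem:sek}, the points can be listed as $q_1,\dots,q_\nu$ with $|q_a-q_{a+1}|\le30$.

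Join $q_a$ to $q_{a+1}$ by a segment. Whenever this segment crosses an open ball of radius $2$ around some $q_b$ with $b\ne a,a+1$, replace the chord by an arc on the boundary sphere. This is possible because $k-1\ge2$ and the closed balls are disjoint. The resulting path $\gamma_a$ has distance at least $2$ from all these $q_b$, and it stays within distance $34$ of $q_a$.

Say that $a\ne b$ \emph{conflict} if $\gamma_a$ and $\gamma_b$ have distance less than $2$. In that case $|q_a-q_b|\le70$. By comparing volumes, each index conflicts with fewer than $29^{k-1}$ others. Choose greedily colors $\chi(a)\in\{1,\dots,29^{k-1}\}$ so that conflicting indices have different colors. Put
\[
\eta_a=2\chi(a)\quad(a\text{ even}),\qquad\eta_a=n-2\chi(a)\quad(a\text{ odd}).
\]
Heights of opposite parity differ by at least $n/3$, and heights of conflicting indices differ by at least $2$.

Let $H_a=\gamma_a\times\{\eta_a\}$, and let $V_a$ be the segment from $(q_a,\eta_{a-1})$ to $(q_a,\eta_a)$. The pieces
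\[
H_1,\ V_2,\ H_2,\ \dots,\ V_{\nu-1},\ H_{\nu-1}
\]
form a curve in $\R^k$, and nonconsecutive pieces have distance at least $2$. The curve lies in $[-2,n/\sqrt k+2]^{k-1}\times[0,n]$. Since $n\ge4\sqrt k$, this box has squared diagonal at most $5n^2=\sigma$.

Let $w_1$ be the initial point of the curve. As long as $w_j$ has distance at least $1$ from the endpoint, let $w_{j+1}$ be the last point of the curve within distance $1$ of $w_j$. Then $|w_{j+1}-w_j|=1$, and all later points have distance at least $1$ from $w_j$. By compactness the process stops, and it produces a necklace. Its last point lies on $H_{\nu-1}$, since every other piece has distance at least $2$ from the endpoint. A step of length $1$ cannot skip a piece, so the necklace visits $H_1,\dots,H_{\nu-1}$ in order. Each passage from $H_a$ to $H_{a+1}$ takes at least $n/3$ steps. Hence
\[
n_0\ge(\nu-2)n/3\ge(n/30)^k=(\sigma/4500)^{k/2}.
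\]
In all three cases the assertion follows with an absolute $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\sigma=\kappa/616$, and choose $\kappa_0$ so that $\kappa\ge\kappa_0$ implies $\sigma\ge1$ and $c_0\sigma\ge4$. Lemmas \ref{lem:tour} and \ref{lem:link} give a linked system of size $\kappa/4$ whose length $N$ satisfies
\[
N-1\ge(c_0\sigma)^{m/2}-2\ge(c_0\sigma/2)^{m/2}.
\]
Proposition \ref{prop:poly} completes the proof, with $c_1=c_0/1232$.
\end{proof}

\begin{remark}
The condition $\sup_{A\setminus E_w}\varphi<0$ is the sufficient condition for a global error bound in \cite[Theorem 6.3]{Han1}. Theorem \ref{thm:lower}(i) shows that the gap persists if $\varphi\le-1/\kappa$ is imposed on the whole set $\{x\in A:0<\theta(x)\le\frac12\}$. For fixed $m$, equivalence of norms gives the same order $\kappa^{m/2}$ for $\log\tg$ with Euclidean norms.
\end{remark}

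\section{A matching upper bound}

We return to general problems.

\begin{theorem}\label{thm:upper}
Let $2\le m=\dim Y<\infty$, $\|F\|=1$ and $\kappa\ge1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $F(A)+C$ is closed and $\tl\le\kappa$;
\item[(b)] there is $t_0>0$ such that $d(x,E_w)\le\kappa\theta(x)$ for all $x\in A$ with $\theta(x)\le t_0$.
\end{enumerate}
Then $\tg\le\exp((c_2\kappa)^{m/2})$, where $c_2$ is an absolute constant.
\end{theorem}

We need two lemmas. The first is the nearest-point argument of the convex theory (cf.\ \cite{CCP}), with Ekeland's principle in place of a projection.

\begin{lemma}\label{lem:near}
Suppose that $\tl\le\kappa$. Let $x\in A$ and $D=d(x,E_w)>0$. Then there are $b\in E_w$ and $v\in K$ with
\[
\|x-b\|\le2D,\qquad g_v(b)=0,\qquad g_v(x)\ge\frac D{3\kappa}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:ek} gives $b\in E_w$ with $\|x-b\|\le2D$ and $\|x-b'\|\ge\|x-b\|-\frac12\|b'-b\|$ for all $b'\in E_w$. Let $0<s<1$ and $x^s=b+s(x-b)\in A$. For $b'\in E_w$,
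\begin{align*}
\|x^s-b'\|&\ge\|x-b'\|-(1-s)\|x-b\|\\
&\ge s\|x-b\|-\tfrac12\|b'-b\|\ge\tfrac s2\|x-b\|-\tfrac12\|x^s-b'\|.
\end{align*}
Hence $d(x^s,E_w)\ge sD/3$. By Lemma \ref{lem:basic} there is $v\in K$ with $g_v(b)=0$, and then $\theta(x^s)\le g_v(x^s)=sg_v(x)$. For any $\tau>\kappa$ and small $s$, the local error bound at $b$ gives $sD/3\le\tau sg_v(x)$. Let $\tau\downarrow\kappa$.
\end{proof}

The second lemma counts a conical variant of the convexly separated sequences of \cite{AMST}. The idea of adding a Euclidean ball to gain a square root comes from Dudley \cite{Dudley} and Bronshteyn and Ivanov \cite{BI}.

\begin{lemma}\label{lem:count}
Let $2\le m=\dim Y<\infty$ and $0<\varepsilon\le1$. Suppose that $p_1,\dots,p_J\in B_Y$ and $v_1,\dots,v_J\in B_{Y^*}$ satisfy
\begin{equation}\label{eq:chain}
\ip{v_j}{p_j}\ge\varepsilon,\qquad\ip{v_j}{p_i}\le\tfrac14\ip{v_j}{p_j}\quad(i>j).
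\end{equation}
Then $J\le(c_4/\varepsilon)^{m/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $Y$ be Euclidean, and suppose that $|p_j|\ge\frac12$ for all $j$. We may normalize $|v_j|=1$. Put $\gamma_j=\ip{v_j}{p_j}$ and
\[
G_j=\{y\in B_Y:\ip{v_j}y\ge1-\varepsilon/4\},\qquad U_j=[1,2]\,p_j+G_j\subseteq3B_Y.
\]
The functional $v_j$ is at least $1+\frac34\gamma_j$ on $U_j$. It is at most $1+\frac12\gamma_j$ on $U_i$ for $i>j$. So the sets $U_j$ are pairwise disjoint.

The cap $G_j$ contains all points $sv_j+w$ with $1-\frac\varepsilon4\le s\le1-\frac\varepsilon8$, $w\perp v_j$ and $|w|^2\le\frac\varepsilon8$. It therefore contains an ellipsoid with one semiaxis $\varepsilon/16$ and $m-1$ semiaxes $\sqrt{\varepsilon/8}$. Its projection onto $p_j^\perp$ has volume at least $\omega_{m-1}$ times the product of the $m-1$ smallest semiaxes, that is, at least $\frac12\omega_{m-1}(\varepsilon/8)^{m/2}$. By Fubini's theorem, $U_j$ has volume at least $\frac14\omega_{m-1}(\varepsilon/8)^{m/2}$. Comparison with $3B_Y$ gives $J\le8(72/\varepsilon)^{m/2}$.

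\emph{Step 2.} Let $Y$ be Euclidean, with no lower bound on $|p_j|$. For $l\ge0$, group together the indices with $2^{-l-1}<|p_j|\le2^{-l}$. If the group is nonempty, then $2^l\varepsilon\le1$, and Step 1 applies to the vectors $2^lp_j$ with $2^l\varepsilon$ in place of $\varepsilon$. Since $m\ge2$, summation gives $J\le16(72/\varepsilon)^{m/2}$.

\emph{Step 3.} For a general norm, use the Euclidean structure of Lemma \ref{lem:mil}. For some set of at least $Jc_3^{-2m}$ indices, the $p_j$ lie in one translate of $\mathcal E$ and the $v_j$ lie in one translate of $\mathcal E^\circ$. Keep only these indices, and fix one of them, $o$. In $\R^{m+2}$ put
\[
\tilde v_j=\bigl(v_j-v_o,\ 1,\ \ip{v_j}{p_o}\bigr),\qquad
\tilde p_i=\bigl(p_i-p_o,\ \ip{v_o}{p_i-p_o},\ 1\bigr).
\]
These vectors have Euclidean norm at most $3$, and $\ip{\tilde v_j}{\tilde p_i}=\ip{v_j}{p_i}$.

Project the $\tilde p_i$ orthogonally onto the span of the $\tilde v_j$, and let $Z$ be the span of these projections. Then project the $\tilde v_j$ onto $Z$. The inner products are unchanged, and both projected families span $Z$. So $\dim Z$ is the rank of the matrix $(\ip{v_j}{p_i})$, which is at most $m$. Embed $Z$ in $\R^m$, divide all vectors by $3$, and apply Step 2 with $\varepsilon/9$. This yields $J\le16c_3^{2m}(648/\varepsilon)^{m/2}$.
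\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\theta$ is continuous, $\tl\le\kappa$ holds in both cases. Fix $x\in A\setminus E_w$. For a point $a\in A$ to be chosen, put
\[
x_t=a+t(x-a),\qquad\rho(t)=\frac{d(x_t,E_w)}t\quad(0<t\le1),\qquad\rho_0=4\kappa\theta(x).
\]

\emph{Step 1: there are $a\in A$ and $t_*\in(0,1]$ with $\rho(t_*)\le\rho_0$.} Choose $v\in K$ with $g_v(x)=\theta(x)>0$.

In case (b), put $t_*=\min\{1,t_0/(2\theta(x))\}$ and choose $a\in A$ with $g_v(a)\le t_*\theta(x)$. Then $\theta(x_{t_*})\le g_v(x_{t_*})\le2t_*\theta(x)\le t_0$, so $\rho(t_*)\le2\kappa\theta(x)$.

In case (a), let $\mathcal D\subseteq C^+$ be the convex cone of functionals that are bounded below on $F(A)+C$. It contains $v\ne0$, so $\ri\mathcal D$ contains a unit vector $v'$. For small $s>0$, the functional $\hat v=(1-s)v+sv'$ belongs to $K\cap\ri\mathcal D$, and
\[
g_{\hat v}(x)\le(1-s)g_v(x)+sg_{v'}(x)\le2\theta(x).
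\]
A functional in $\ri\mathcal D$ attains its infimum on the closed convex set $F(A)+C$ \cite[Theorem 23.4 and Corollary 23.5.3]{Rock}. Hence $g_{\hat v}(a)=0$ for some $a\in A$, and $a\in E_w$. For small $t$, the local error bound at $a$ gives
\[
d(x_t,E_w)\le2\kappa\theta(x_t)\le2\kappa t\,g_{\hat v}(x)\le t\rho_0.
\]

\emph{Step 2: $\rho$ cannot quadruple too often.} Suppose that $\rho(1)\ge4^J\rho_0$ for an integer $J\ge1$. By continuity there are $t_*<t_1<\dots<t_J\le1$ with $\rho(t_j)=4^j\rho_0$. Apply Lemma \ref{lem:near} at $x_{t_j}$ to obtain $b_j$ and $v_j$, and put
\[
p_j=\frac{F(x_{t_j}-b_j)}{2t_j\rho(t_j)}\in B_Y.
\]
Since $g_{v_j}(b_j)=0$,
\[
\ip{v_j}{p_j}=\frac{g_{v_j}(x_{t_j})}{2t_j\rho(t_j)}\ge\frac1{6\kappa}.
\]
The function
\[
t\longmapsto\frac{g_{v_j}(x_t)}t=g_{v_j}(x)+\frac{1-t}t\,g_{v_j}(a)
\]
is nonincreasing, because $g_{v_j}(a)\ge0$. Using also $g_{v_j}(b_i)\ge0$, we get for $i>j$
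\[
\ip{v_j}{p_i}\le\frac{g_{v_j}(x_{t_i})}{2t_i\rho(t_i)}\le\frac{g_{v_j}(x_{t_j})}{2t_j\rho(t_i)}=4^{j-i}\ip{v_j}{p_j}.
\]
Thus \eqref{eq:chain} holds with $\varepsilon=1/(6\kappa)$, and Lemma \ref{lem:count} gives $J\le J_0:=(6c_4\kappa)^{m/2}$. It follows that
\[
d(x,E_w)=\rho(1)\le4^{J_0+1}\rho_0=16\kappa\,4^{J_0}\theta(x).
\]
Since $m\ge2$ and $\kappa\ge1$, the factor $16\kappa4^{J_0}$ is at most $\exp((c_2\kappa)^{m/2})$ for an absolute $c_2$.
\end{proof}

\section{Consequences for global error bounds}

Let $\Gamma_m(\kappa)$ be the supremum of $\|F\|\tg$ over all problems with $\dim Y=m$, $F(A)+C$ closed, and $\|F\|\tl\le\kappa$. The closedness condition holds whenever $A$ is compact. Theorems \ref{thm:lower} and \ref{thm:upper} give the following result.

\begin{theorem}\label{thm:main}
For all $m\ge2$ and $\kappa\ge\kappa_0$,
\[
\exp\bigl((c_1\kappa)^{m/2}\bigr)\le\Gamma_m(\kappa)\le\exp\bigl((c_2\kappa)^{m/2}\bigr).
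\]
The same bounds hold if the supremum is restricted to polytopes in $\R^{m+1}$, the Pareto cone and the maximum norms.
\end{theorem}

We next recall the three local conditions of \cite[Theorem 4.1]{Han1}, in equivalent form. Each asks for an inequality $d(x,E_w)\le\kappa\theta(x)$ with some finite $\kappa$, for the following points $x\in A$:
\begin{itemize}
\item[(xi)] those within some fixed positive distance of $E_w$;
\item[(xii)] those with $\theta(x)\le t_0$, for some $t_0>0$;
\item[(xiii)] those in some open set containing $E_w$.
\end{itemize}
Condition (xi) is stated in \cite{Han1} with a distance function in place of $\theta$. The two residuals are comparable on $A$ by \cite[Theorem 3]{LNY}. Each of the three conditions implies $\tl<\infty$, so Theorem \ref{thm:upper} has the following consequence.

\begin{corollary}\label{cor:han}
Let $2\le\dim Y<\infty$. Then (xii) implies a global error bound, whether or not $A$ is bounded. If $F(A)+C$ is closed, so does each of (xi) and (xiii).
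\end{corollary}

The growth in $m$ in Theorem \ref{thm:lower} shows that the restriction on $\dim Y$ is necessary.

\begin{counterexample}\label{ex:inf}
There is a problem with $X=Y=\ell_\infty$, the nonnegative cone $C$ and closed $F(A)+C$, which satisfies (xi), (xii) and (xiii) but has no global error bound.
\end{counterexample}

\begin{proof}
Fix $\kappa\ge\kappa_0$ with $c_1\kappa>1$. For each $m\ge2$, let $Q_m$, $P_m$ and $R^{(m)}$ be the objects $Q$, $P$ and $R$ used to prove Theorem \ref{thm:lower}, and let $\theta_m=\min_jh_j$. Then $R^{(m)}\to\infty$. Steps 1--3 of Proposition \ref{prop:poly} also apply to the unbounded feasible set $P_m$, with $\mu=0$ in Step 3. Note that $P_m$ contains the nonnegative orthant, and that $\theta_m$ is $1$-Lipschitz with $\theta_m(y)\ge\min_ly_l$.

Let $X$ consist of the bounded sequences $x=(y_m,z_m)_{m\ge2}$ with $(y_m,z_m)\in\R^m\times\R$. Let $Y$ consist of the bounded sequences $(y_m)_{m\ge2}$, and let $F$ delete the $z_m$. Put
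\[
A=\{x\in X:(y_m+m\one,z_m)\in P_m\ \ \forall m\}.
\]
For $y\in Y$ and fixed $t$, we have $y_m+(m-t)\one\ge0$ for all but finitely many $m$. So only finitely many $z_m$ ever need to be raised to achieve feasibility. Consequently
\[
F(A)+C=F(A)=\{y\in Y:y_m+m\one\in Q_m\ \ \forall m\},
\]
which is closed. As in \eqref{eq:theta}, $\theta(x)=\min_m\theta_m(y_m+m\one)$ on $A$. The minimum is attained because the terms tend to infinity.

If $\theta(x)\le\frac12$, moving a minimizing block shows that $d(x,E_w)\le\kappa\theta(x)$. Since $\theta$ is $1$-Lipschitz, (xi)--(xiii) all hold.

Now fix $m$. Take $y_m=-m\one$, $y_{m'}=R^{(m)}\one$ for $m'\ne m$, and all $z$-coordinates zero. This point is feasible and has $\theta=1$. To reach $E_w$, some block must move by at least $R^{(m)}$. Hence $\tg\ge R^{(m)}$ for every $m$.
\end{proof}

\section{Conclusion}

For linear vector problems on convex sets with $F(A)+C$ closed and $2\le m=\dim Y<\infty$, the local error bound constants control the global one. For $\kappa\ge\kappa_0$, the logarithm of the worst normalized global constant is $(\Theta(\kappa))^{m/2}$, uniformly in $m$. The lower bound is reached by linear programs with only one variable more than they have objectives. In these programs, a constant that is valid at every point with residual at most $\frac12$ is too small by a factor exponential in $\kappa^{m/2}$ at a point with residual $1$.

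Two questions remain open here.
\begin{itemize}
\item[(i)] Our lower bound requires $\kappa\ge\kappa_0$. Does $\sup_m\Gamma_m(\kappa)$ stay finite when $\kappa$ is close to $1$?
\item[(ii)] Closedness of $F(A)+C$ is used only to find the starting point in the proof of Theorem \ref{thm:upper}(a). Can it be omitted?
\end{itemize}

\end{document}
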